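# Uniform Prototype Selection in Near-Linear Time, with Guarantees Beyond $1-1/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform prototype selection asks for $k$ of $m$ source points whose uniform distribution is closest, in optimal transport (OT), to $n$ target points. For the similarity form of the problem, Chanda et al. (2026) obtain ratio $1-1/e$ by solving about $km$ transport problems. Their faster algorithm takes $O(kmn)$ time after sorting and has ratio $1-e^{-\alpha}$, where $\alpha\in[0,1]$ depends on the data. We improve both the time and the ratio. One randomized algorithm attains $1-1/e$ on every instance in $O(mn\log(mn))$ time. A second attains $1-(1-\rho)/e-\varepsilon$, in near-linear time once $k$ exceeds a constant depending on $\varepsilon$. Here $\rho\ge\alpha$ is the fraction of the optimum that remains when each target must be spread over many prototypes. For the cosine similarity $1+\cos$, the ratio is at least $0.816-\varepsilon$ on all data. The running times are optimal up to a logarithm, and the dependence on $\rho$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

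## 1 Introduction

A set of prototypes summarizes a target distribution by a few source examples. Chanda et al. (2026) require the prototypes to carry equal mass and measure their quality by OT. They show that the resulting objective agrees, on sets of size $k$, with a monotone submodular function. The greedy algorithm therefore has ratio $1-1/e$.

Each marginal gain of that function requires solving a transport problem. Their algorithm UniPROT avoids this cost by freezing the current plan while it scores candidates. Its guarantee is $1-e^{-\alpha}$, which can be arbitrarily small, and we show that its true ratio can approach $1/2$. Generic accelerations retain a factor $k$ in the running time. For example, stochastic greedy (Mirzasoleiman et al., 2015) with almost-linear-time flows (Chen et al., 2022) solves $O(m\log(1/\varepsilon))$ problems of size up to $k\times n$.

In this work, we remove the factor $k$ and then raise the ratio. Our contributions are the following.

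- **The full guarantee in near-linear time.** We obtain ratio $1-1/e$ in $O(mn\log(mn))$ time, without solving any transport problem (Theorem 1).
- **A larger ratio.** Rounding a fractional solution leaves a $1/e$ fraction of the mass unmatched on both sides. We match the two remainders along a second plan (Theorem 2). This gives constant improvements for cosine and Euclidean costs (Corollary 2).
- **Matching limits.** Neither result can be substantially improved, and the two earlier greedy algorithms do not attain these respective ratios (Proposition 1).

| Method | Ratio | Time |
|---|---|---|
| Exact greedy (Chanda et al.) | $1-1/e$ | $O(km)$ transport problems |
| UniPROT (Chanda et al.) | $1-e^{-\alpha}$ | $O(kmn+mn\log n)$ |
| Stochastic greedy with fast flows | $1-1/e-\varepsilon$ | $m(kn)^{1+o(1)}\log(1/\varepsilon)$ |
| **Theorem 1** | $1-1/e$ | $O(mn\log(mn))$ |
| **Theorem 2**, any $r\le k$ | $1-(1-\rho_r)/e-20/\sqrt r$ | $O(rmn\log(mn))$ |

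Our ratios and running times hold in expectation. The first algorithm adapts the Poisson process of Ganz Rozenman et al. (2026). Appendix B identifies the borrowed ideas in detail.

## 2 Preliminaries

Let $S\in\mathbb R_+^{m\times n}$ be a nonzero similarity matrix with rows $S_i$. Let $2\le k\le\min(m,n)$ and $B=n/k$. (For $k=1$, the largest row sum is optimal.) Real arithmetic, exponentials, logarithms and uniform random draws have unit cost.

**Transport plans.** We scale mass so that each target has mass one. A *plan on* $P\subseteq[m]$ is a matrix $\gamma\ge0$ that vanishes outside the rows in $P$, has row sums at most $B$, and has column sums at most $1$. Put

$$F(P)=\max_{\gamma\text{ a plan on }P}\langle S,\gamma\rangle,\qquad \mathrm{OPT}=\max_{|P|=k}F(P)=F(P^*).$$

When $|P|=k$, any plan can be enlarged until all its marginals are tight. Hence $F(P)=B\,h(P)$, where $h$ is the objective of Chanda et al., and approximation ratios for $F$ and $h$ coincide.

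**The parameter $\alpha$.** Let $\alpha_{i,\min}$ and $\alpha_{i,\max}$ be the averages of the $\lfloor B\rfloor$ smallest and largest entries of $S_i$. Then $\alpha$ is the largest number with $\alpha_{i,\min}\ge\alpha\,\alpha_{i,\max}$ for all $i$.

**Diffuse plans.** For $1\le r\le k$, let $F_r(P)$ be the best value of a plan on $P$ whose entries are at most $1/r$. Define

$$\rho_r=F_r(P^*)/\mathrm{OPT}.$$

In particular, $F_k(P^*)$ is the value of the independent coupling $\gamma_{ij}=1/k$.

**Lemma 1.** *We have $\rho_r\ge\rho_k\ge\alpha$. Suppose further that the sources $x_i$ and targets $y_j$ lie in a Euclidean unit ball of any dimension.*

1. *If $S_{ij}=1+\langle x_i,y_j\rangle$, then $\rho_k\ge1/2$.*
2. *If $S_{ij}=2-\|x_i-y_j\|$, then $\rho_k\ge1-1/\sqrt2$.*

These are the similarities $\beta-C$ for cosine and Euclidean costs $C$, with $\beta=2$. In both cases $\alpha$ can be zero. All proofs are in Appendix A.

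## 3 Proposed Approach

**Problem setup:** Each algorithm returns a set $\hat P$ of $k$ sources together with an explicit plan on it. We bound the value of that plan, which is at most $F(\hat P)$. The outputs of different runs can thus be compared directly.

### 3.1 A Transport-Free Surrogate

Write $b_j=1$ for the target masses and $B_i=B$ for the source capacities. One step of the proof also uses *perturbed instances*. Such an instance is specified by a pair $(i_0,j_0)$. It has $b_{j_0}=1-1/k$ and $B_{i_0}=B-1/k$, and source $i_0$ is *pinned*, meaning that it must be selected.

A *bid* of source $i$ is a vector $z\in[0,1]^n$ with $\sum_jb_jz_j\le B_i$. A *state* $A$ is a set of distinct sources, each holding one bid $z_i$. Bids may overlap. For $t\in[0,1]$, define

$$u_{t,A}(j,\tau)=\prod_{i\in A:\,S_{ij}>\tau}(1-tz_{ij}),\qquad G_t(A)=\sum_jb_j\int_0^\infty\bigl(1-u_{t,A}(j,\tau)\bigr)\,d\tau .$$

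The score of a bid and the contribution of a member $a\in A$ are

$$M_{t,A}(i,z)=\sum_jb_jz_j\int_0^{S_{ij}}u_{t,A}(j,\tau)\,d\tau,\qquad \mu_a=M_{t,A-a}(a,z_a).$$

**Lemma 2.** *Every state $A$ has the following properties.*

1. *There is a plan on its members with value $G_1(A)$.*
2. *For $i\notin A$, $G_t(A+(i,z))=G_t(A)+tM_{t,A}(i,z)$. Also, $\partial_tG_t(A)=\sum_{a\in A}\mu_a$.*
3. *If $\gamma$ is a plan on $P$ and $z^\gamma_{ij}=\gamma_{ij}/b_j$, then $\sum_{i\in P}M_{t,A}(i,z_i^\gamma)\ge\langle S,\gamma\rangle-G_t(A)$.*

Algorithm 1 in Section 4 raises $t$ to $1$ while improving $G_t$ one source at a time.

**Lemma 3.** *Let $0<\varepsilon\le1/2$. On an original or perturbed instance with optimum $V$, Algorithm 1 returns a plan of expected value at least $(1-1/e-\varepsilon)V$. Its expected running time is $O(mn\log(1/\varepsilon))$.*

Since the dependence on $\varepsilon$ is logarithmic, a second run on a random perturbed instance can remove the error.

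**Theorem 1.** *A randomized algorithm with expected running time $O(mn\log(mn))$ returns $k$ prototypes satisfying*

$$\mathbb E\,F(\hat P)\ge(1-1/e)\,\mathrm{OPT}.$$

For bounded similarities, the number of targets can be removed from the running time as well.

**Corollary 1.** *If $S_{ij}\in[0,1]$ and $0<\varepsilon\le1/2$, then $\mathbb E\,F(\hat P)\ge(1-1/e)\mathrm{OPT}-3\varepsilon n$ is attainable in expected time $O(mk\,\varepsilon^{-2}\log m\,\log(1/\varepsilon))$.*

### 3.2 Matching the Unused Mass

To raise the ratio, we optimize an ordinary plan and a diffuse plan over the same fractional prototypes. Let

$$Z_r=\Bigl\{z\in[0,1/r]^n:\sum_jz_j\le B\Bigr\}.$$

Let $L$ be the optimum of

$$\begin{aligned}
\max\ \ &\sum_iy_i\Bigl[(1-1/e)\langle S_i,z_i\rangle+\tfrac1e\langle S_i,z'_i\rangle\Bigr]\\
\text{s.t.}\ \ &y\in[0,1]^m,\quad \sum_iy_i\le k,\quad z_i\in Z_1,\quad z'_i\in Z_r,\\
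&\sum_iy_iz_{ij}\le1,\quad\sum_iy_iz'_{ij}\le1\quad\text{for all }j .
\end{aligned}\tag{1}$$

This is a linear program in the variables $y_i$, $y_iz_i$ and $y_iz_i'$.

**Lemma 4.** *For $0<\varepsilon\le1/4$, a feasible solution of (1) with value at least $(1-4\varepsilon)L$ can be found in time $O(\varepsilon^{-2}mn\log(mn))$.*

The main step is to show that both terms of (1) can be collected by a single feasible plan.

**Lemma 5.** *Given a feasible solution of (1) with value $v$, Algorithm 2 returns $k$ prototypes and a plan of expected value at least $v-(14/\sqrt r+36/r)L$.*

**Theorem 2.** *For every $1\le r\le k$, a randomized algorithm with running time $O(rmn\log(mn))$ returns $k$ prototypes satisfying*

$$\mathbb E\,F(\hat P)\ge\Bigl(1-\frac{20}{\sqrt r}\Bigr)\max_{|P|=k}\Bigl[(1-1/e)F(P)+\frac1eF_r(P)\Bigr].$$

*In particular, its ratio is at least $1-(1-\rho_r)/e-20/\sqrt r$.*

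Running both algorithms and keeping the better plan gives the guarantees of Theorems 1 and 2 simultaneously.

**Corollary 2.** *For every fixed $\varepsilon>0$, the following ratios are attainable in polynomial time. When $k\ge400/\varepsilon^2$, the time is $O(\varepsilon^{-2}mn\log(mn))$.*

- *$1-(1-\alpha)/e-\varepsilon$ for arbitrary non-negative similarities.*
- *$1-\frac1{2e}-\varepsilon>0.816-\varepsilon$ for the cosine similarity of Lemma 1.*
- *$1-\frac1{\sqrt2\,e}-\varepsilon>0.739-\varepsilon$ for the Euclidean similarity of Lemma 1.*

### 3.3 Tightness and Comparison with Greedy Selection

**Proposition 1.**

1. *Fix a rational $\rho\in[0,1)$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has expected ratio $1-(1-\rho)/e+\varepsilon$ on all instances with $\alpha\ge\rho$. These instances have $\rho_r\ge\rho$ for every $r$.*
2. *For $k\le m/4$, any algorithm with expected ratio at least $1/2$ reads $\Omega(mn)$ entries in expectation on some input.*
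3. *UniPROT, with its transport subproblems solved exactly, has worst-case ratio at most $1/2$.*
4. *For every even $k$, exact greedy has worst-case ratio at most $3/4$ on instances with $\rho_k\ge1/2$.*

On the instances in part 4, Theorem 2 gives $0.816-o(1)$ as $r$ and $k$ grow. Thus a sharper analysis of greedy could not yield Theorem 2.

## 4 Algorithm Details

> **Algorithm 1: Selection by revising bids**
>
> 1. Start at $t=\varepsilon$ with any $k$ sources, including the pinned source if there is one. Give them zero bids.
> 2. Give each source an independent Poisson clock of intensity $dt/t$ on $[\varepsilon,1]$.
> 3. When the clock of source $i$ rings at time $t$:
>    - If $i\in A$, set $a=i$. Otherwise, let $a$ be an unpinned member with the smallest $\mu_a$.
>    - Find a bid $z$ maximizing $M_{t,A-a}(i,z)$.
>    - If $M_{t,A-a}(i,z)>\mu_a$, replace $(a,z_a)$ by $(i,z)$.
> 4. At $t=1$, return the members of $A$ and the plan of Lemma 2.

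> **Algorithm 2: Rounding with two plans**
>
> **Input:** A feasible solution of (1). Put $x_{ij}=y_iz_{ij}$ and $p_j=\sum_ix_{ij}$.
>
> 1. Draw independent $X_i\sim\mathrm{Bernoulli}(y_i)$ and $T_i\sim\mathrm{Uniform}(0,1)$.
> 2. Form the first plan:
> $$\xi_{ij}=X_iz_{ij}e^{-x_{ij}T_i},\qquad U_j(t)=e^{-(1-p_j)t}\prod_{l:\,T_l<t}(1-\xi_{lj}),\qquad \gamma_{ij}=\xi_{ij}U_j(T_i).$$
> 3. Record the remaining mass. With $c_i=1/e+(1-1/e)\sum_jz_{ij}/B$, set
> $$U_j=U_j(1),\qquad R_i=c_iX_i-\frac1B\sum_j\gamma_{ij}.$$
> 4. Form the second plan:
> $$W_i=\frac1B\sum_jz'_{ij}U_j,\qquad W'_j=\sum_iz'_{ij}R_i,\qquad \gamma'_{ij}=\frac{z'_{ij}R_iU_j}{\max\{1/e,\,W_i,\,W'_j\}}.$$
> 5. Select $\{i:X_i=1\}$. If it has more than $k$ members, keep a uniformly random $k$ of them. If it has fewer, pad it arbitrarily. Return $\gamma+\gamma'$ restricted to the selected rows.

**Computation Cost.** In Algorithm 1, finding the best bid is a fractional knapsack problem, which weighted selection solves in $O(n)$ time. The solution has at most $B+2$ nonzero entries. The whole state therefore has at most $k(B+2)\le3n$ nonzero entries.

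For each target $j$, keep its bidders in a list sorted by similarity. A constant number of scans gives $\int_0^s u_{t,A}(j,\tau)\,d\tau$ at every listed similarity $s$ and at $s=S_{ij}$. For $\tau<S_{aj}$ and $t<1$, we have $u_{t,A-a}=u_{t,A}/(1-tz_{aj})$, so these scans also give every $\mu_a$. Once $a$ is chosen, repeating the scans without $a$ gives the knapsack coefficients. The lists can also be updated by scanning.

Each ring thus costs $O(n)$ time and reads one row of $S$. The rings can be generated in order, since their logarithms form a Poisson process of rate $m$ with uniform source labels. Their expected number is $m\ln(1/\varepsilon)$, and the working memory is $O(n)$.

Algorithm 2 takes $O(mn+m\log m)$ time.

## 5 Conclusion

The ratio $1-1/e$ for uniform prototype selection is attainable in nearly the time needed to read the similarities. Matching the mass left by rounding raises it to $1-(1-\rho_r)/e$, up to an error that vanishes as $r$ grows. Both algorithms are randomized, and the constant in Theorem 2 makes that guarantee useful only for large $k$. We do not know whether ratio $1-1/e$, with no loss, is attainable deterministically in near-linear time.

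## References

- S. Barman, O. Fawzi, S. Ghoshal and E. Gürpınar (2020). Tight approximation bounds for maximum multi-coverage. *IPCO*.
- P. Chanda, P. Agrawal, K. S. Gurumoorthy, G. Ramakrishnan, B. Mishra and P. Jawanpuria (2026). UniPROT: Uniform prototype selection via partial optimal transport with submodular guarantees. *AISTATS*; arXiv:2604.10952.
- L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva (2022). Maximum flow and minimum-cost flow in almost-linear time. *FOCS*.
- U. Feige (1998). A threshold of $\ln n$ for approximating set cover. *J. ACM*.
- Y. Filmus, R. Schwartz and A. V. Smal (2024). Separating coverage and submodular: Maximization subject to a cardinality constraint. arXiv:2411.05553.
- Y. Filmus and J. Ward (2014). Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*
- L. Fleischer (2000). Approximating fractional multicommodity flow independent of the number of commodities. *SIAM J. Discrete Math.*
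- L. Fleischer, M. Goemans, V. Mirrokni and M. Sviridenko (2011). Tight approximation algorithms for maximum separable assignment problems. *Math. Oper. Res.*
- A. Ganz Rozenman, A. Kulik, R. Schwartz and M. Singh (2026). A Poisson process for submodular maximization.
- N. Garg and J. Könemann (2007). Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*
- E. Lee and S. Singla (2018). Optimal online contention resolution schemes via ex-ante prophet inequalities. *ESA*.
- B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák and A. Krause (2015). Lazier than lazy greedy. *AAAI*.
- P. Skowron, P. Faliszewski and A. Slinko (2015). Achieving fully proportional representation: Approximability results. *Artif. Intell.*
- M. Sviridenko, J. Vondrák and J. Ward (2017). Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*

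# Supplementary Material

## A Theoretical Results

### A.1 Proof of Lemma 1

The function $F_r$ is non-increasing in $r$, so $\rho_r\ge\rho_k$. Row $i\in P^*$ contributes at least $B\alpha_{i,\min}$ to the independent coupling and at most $B\alpha_{i,\max}$ to any plan. Hence $\rho_k\ge\alpha$.

Let $(X,Y)$ be a source point and a target point drawn from an optimal coupling for $P^*$. Let $Y'$ be a copy of $Y$ independent of $X$. We use the inequality

$$\langle\mathbb EX,\mathbb EY\rangle\ge-\tfrac14\|\mathbb EX-\mathbb EY\|^2.\tag{2}$$

*1. Cosine similarity.* Put $c=\mathbb E\langle X,Y\rangle$. Then $\|\mathbb EX-\mathbb EY\|^2\le\mathbb E\|X-Y\|^2\le2-2c$. By (2),

$$1+\mathbb E\langle X,Y'\rangle\ge(1+c)/2,$$

which says that $\rho_k\ge1/2$.

*2. Euclidean similarity.* Put $d=\mathbb E\|X-Y\|\in[0,2]$, so that $\|\mathbb EX-\mathbb EY\|\le d$. By Jensen's inequality and (2),

$$\mathbb E\|X-Y'\|\le\sqrt{2+d^2/2}\le\sqrt2+(2-\sqrt2)\,d/2 .$$

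The last step bounds a convex function by its chord on $[0,2]$. Therefore $2-\mathbb E\|X-Y'\|\ge(1-1/\sqrt2)(2-d)$. ∎

### A.2 Proof of Lemma 2

*1.* Offer target $j$ to its bidders in decreasing order of similarity. Let bidder $i$ take a fraction $z_{ij}$ of what remains. It receives at most $b_jz_{ij}$, so all capacities are respected. The mass of $j$ matched at similarity greater than $\tau$ is $b_j(1-u_{1,A}(j,\tau))$. Integrating over $\tau$ and summing over $j$ gives $G_1(A)$.

*2.* Adding $(i,z)$ multiplies $u_{t,A}(j,\tau)$ by $1-tz_j$ when $\tau<S_{ij}$, and otherwise leaves it unchanged. This gives the first identity. The second is the product rule.

*3.* Fix $(j,\tau)$, and let $s=\sum_{i\in P:\,S_{ij}>\tau}z^\gamma_{ij}$. Since $s\le1$, we have $s\,u_{t,A}\ge s-(1-u_{t,A})$. Multiply by $b_j$, integrate over $\tau$, and sum over $j$. ∎

### A.3 Proof of Lemma 3

Let $P$ and $\gamma$ be an optimal set and plan for the instance. Fix a time $t$ and a state $A$ of the algorithm. Let $J(i)\ge0$ be the increase in $G_t$ that a ring of source $i$ would cause.

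Choose a bijection $\pi:P\to A$ that fixes $P\cap A$. The pinned source, if any, lies in $P\cap A$.

Suppose $i\in P$ rings, and let $a$ be the member chosen in step 3. If $i\in A$, then $a=\pi(i)$. Otherwise $\pi(i)$ is unpinned, so $\mu_a\le\mu_{\pi(i)}$. In both cases $u_{t,A-a}\ge u_{t,A}$. Since $z_i^\gamma$ is an available bid, Lemma 2(2) gives

$$J(i)\ge t\bigl(M_{t,A}(i,z_i^\gamma)-\mu_{\pi(i)}\bigr).$$

Sum over $i\in P$ and use parts 2 and 3 of Lemma 2:

$$\partial_tG_t(A)+\frac1t\sum_{i=1}^mJ(i)\ge V-G_t(A).\tag{3}$$

Let $A_t$ be the state at time $t$, and put $Q(t)=\mathbb E\,G_t(A_t)$. Between rings, $G_t(A_t)$ has derivative $\partial_tG_t(A_t)$. The jump $J(i)$ occurs with intensity $1/t$. All these quantities are bounded on $[\varepsilon,1]$.

The compensation formula for Poisson processes therefore shows that $Q$ is absolutely continuous, with derivative equal to the expected left side of (3). Thus $Q'\ge V-Q$ almost everywhere. Since $Q(\varepsilon)=0$,

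$$Q(1)\ge(1-e^{-(1-\varepsilon)})V\ge(1-1/e-\varepsilon)V.$$

Lemma 2(1) supplies the plan. Section 4 proves the time bound. ∎

### A.4 Proof of Theorem 1

Set $\varepsilon=1/(3kmn^2)$ and $c=1-1/e-\varepsilon$. Make two independent runs of Algorithm 1.

- The first uses the original instance.
- The second uses the instance perturbed at a uniformly random pair $(i_0,j_0)$. Afterwards, add mass $1/k$ to entry $(i_0,j_0)$ of its plan.

Both plans are feasible for the original instance. Let their values be $Y_1$ and $Y_2$, and return the better one.

All masses and capacities are multiples of $1/k$. By integrality of transportation polytopes, some optimal plan $\gamma^*$ on $P^*$ has entries that are multiples of $1/k$. Its total mass is at most $n$. Hence some pair $(i,j)$ has $\gamma^*_{ij}\ge1/k$ and $S_{ij}\ge\mathrm{OPT}/n$. Put $s=S_{ij}/k$, and let $E$ be the event $(i_0,j_0)=(i,j)$.

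On $E$, subtracting $1/k$ from $\gamma^*_{ij}$ gives a feasible solution of the perturbed instance with value $\mathrm{OPT}-s$. By Lemma 3,

$$\mathbb E[Y_2\mid E]\ge s+c(\mathrm{OPT}-s)\ge c\,\mathrm{OPT}+\frac{\mathrm{OPT}}{ekn}.$$

Bound $\max(Y_1,Y_2)$ from below by $Y_2$ on $E$ and by $Y_1$ elsewhere. Since $Y_1$ is independent of $E$ and $\Pr(E)=1/(mn)$,

$$\mathbb E\max(Y_1,Y_2)\ge\Bigl(c+\frac1{ekmn^2}\Bigr)\mathrm{OPT}\ge(1-1/e)\,\mathrm{OPT}.$$

Finally, $\log(1/\varepsilon)=O(\log(mn))$. ∎

### A.5 Proof of Corollary 1

Sample $n'=k\lceil\varepsilon^{-2}\ln(em)\rceil$ targets independently and uniformly, and run Algorithm 1 on the sample. For a $k$-set $P$, write $g(P)=F(P)/n$. Let $g'(P)$ be the corresponding normalized value on the sample.

The expectation of an optimal sample coupling is a coupling of the original marginals. Hence $\mathbb Eg'(P)\le g(P)$. Changing one sampled target changes $g'(P)$ by at most $1/n'$. The bounded-differences inequality, applied to at most $m^k$ sets, gives

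$$\mathbb E\max_P\bigl(g'(P)-g(P)\bigr)\le\sqrt{\frac{k\ln m}{2n'}}\le\varepsilon .$$

For $P^*$, draw each sampled target together with a prototype from an optimal coupling. Each prototype receives a $\mathrm{Binomial}(n',1/k)$ number of targets. Discarding those above capacity loses at most $k\sqrt{n'/k}\le\varepsilon n'$ targets in expectation. So $\mathbb Eg'(P^*)\ge g(P^*)-\varepsilon$.

Combining these two bounds with Lemma 3 proves the claim. ∎

### A.6 Proof of Lemma 4

Call $\sigma=(i,z,z')$, with $z\in Z_1$ and $z'\in Z_r$, a *configuration*. Its value $v(\sigma)$ is the bracketed expression in (1). There are $N=2n+m+1$ resources, each of capacity one. A unit of $\sigma$ uses:

- $z_j$ of the first copy of target $j$ and $z'_j$ of the second copy;
- one unit of source $i$;
- $1/k$ of a common budget.

Averaging the configurations of each source shows that fractional packing of configurations is equivalent to (1).

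Put $\eta=\varepsilon^{-1}\ln N$ and $\delta=\varepsilon/\eta$. Price each resource at $\exp(\eta\cdot\text{load})$. Let $\Pi$ be the sum of all prices, and let $\mathrm{cost}(\sigma)$ be the price of the resources used by a unit of $\sigma$.

Start with the empty packing and $\lambda=v_{\max}:=\max_\sigma v(\sigma)$. In each round, visit all sources. While the current source has a configuration with $v(\sigma)\ge\lambda\,\mathrm{cost}(\sigma)$, add $\delta$ units of it. After the round, divide $\lambda$ by $1+\varepsilon$. Stop as soon as some load reaches one.

*Value.* Prices only increase, and every cost is at least one. Hence at all times $v(\sigma)\le(1+\varepsilon)\lambda\,\mathrm{cost}(\sigma)$ for every $\sigma$. Summing over an optimal packing gives

$$L\le(1+\varepsilon)\lambda\Pi.\tag{4}$$

An addition raises $\Pi$ by at most $(1+\varepsilon)\eta\delta\,\mathrm{cost}(\sigma)$. By (4), it raises $\ln\Pi$ by at most $(1+\varepsilon)^2\eta\,\delta v(\sigma)/L$.

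During the run, $\ln\Pi$ grows from $\varepsilon\eta$ to at least $\eta$. The total value is therefore at least $(1-\varepsilon)(1+\varepsilon)^{-2}L$. All loads are at most $1+\delta\le1+\varepsilon$. Dividing by $1+\varepsilon$ gives a feasible packing of value at least $(1-4\varepsilon)L$.

*Time.* The budget allows at most $k/\delta+1$ additions. Before termination, $\Pi\le Ne^\eta$. Since $L\ge v_{\max}$, inequality (4) bounds the number of rounds by $O(\eta/\varepsilon)$. For a fixed source, maximizing $v-\lambda\,\mathrm{cost}$ takes two linear-time selections. The total time is $O(n(k/\delta+m\eta/\varepsilon))=O(\varepsilon^{-2}mn\log N)$. ∎

### A.7 Proof of Lemma 5

Ignore sources with $y_i=0$, and write $\mathbb E_i$ for expectation conditional on $X_i=1$.

*1. Feasibility.* The function $U_j(t)$ decreases from one, and its jumps have sizes $\gamma_{ij}$. Thus $\sum_i\gamma_{ij}\le1-U_j$.

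Since $\gamma_{ij}\le X_iz_{ij}$ and $\sum_jz_{ij}/B\le c_i\le1$, we have $0\le R_i\le X_i$ and $\sum_j\gamma_{ij}+BR_i\le B$. The denominator in step 4 ensures that $\sum_j\gamma'_{ij}\le BR_i$ and $\sum_i\gamma'_{ij}\le U_j$. Hence $\gamma+\gamma'$ is a plan on $\{i:X_i=1\}$.

*2. First moments.* For each source $l$,

$$\mathbb E\bigl[1-\xi_{lj}\mathbf 1\{T_l<t\}\bigr]=1-\int_0^tx_{lj}e^{-x_{lj}s}\,ds=e^{-x_{lj}t}.$$

Independence now gives

$$\mathbb EU_j=\frac1e,\qquad \mathbb E_i\gamma_{ij}=z_{ij}\int_0^1e^{-t}dt=(1-1/e)z_{ij},\qquad \mathbb E_iR_i=\frac1e .\tag{5}$$

By the constraints of (1), $\mathbb EW_i\le1/e$ and $\mathbb EW'_j\le1/e$.

*3. The influence of one source.* For a function $Y$ of the random draws, let $D_lY$ be the absolute change in $Y$ when $X_l$ is set to zero. We use the Efron–Stein inequality in its covariance form:

$$|\mathrm{Cov}(Y,Y')|\le\sum_l\|D_lY\|_2\,\|D_lY'\|_2 .\tag{6}$$

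To verify it, reveal the pairs $(X_l,T_l)$ one at a time. For every function used below, setting $X_l=0$ removes all dependence on the $l$-th pair. The $l$-th martingale difference of $Y$ therefore has $L^2$ norm at most $\|D_lY\|_2$. Orthogonality and Cauchy–Schwarz give (6).

Put $\omega_{il}=\langle z_i,z_l\rangle/B$. This is symmetric, and $\sum_ly_l\omega_{il}\le1$. Let $\gamma^{(l)}$ be the first plan computed with $X_l=0$. For $i\ne l$,

$$D_l\gamma_{ij}\le X_lz_{lj}\gamma^{(l)}_{ij}.$$

The entries of $\gamma^{(l)}$ are at most $X_iz_{ij}$, and its column sums are at most one. Consequently,

$$\begin{gathered}
D_lU_j\le X_lz_{lj},\qquad D_lR_l\le X_l,\\
D_lR_i\le X_lX_i\omega_{il}\ \ (i\ne l),\qquad\sum_{i\ne l}D_lR_i\le X_l .
\end{gathered}\tag{7}$$

*4. Concentration of the denominators.* From (7) and $z'_{ij}\le1/r$,

$$D_lW_i\le\frac{X_l\langle z'_i,z_l\rangle}B\le\frac1r,\qquad\sum_l\mathbb ED_lW_i\le1 .$$

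Similarly, $D_lW'_j\le2/r$, and

$$\sum_l\mathbb ED_lW'_j\le\sum_ly_lz'_{lj}+\sum_iy_iz'_{ij}\sum_ly_l\omega_{il}\le2 .$$

By (6), $\mathrm{Var}\,W_i\le1/r$ and $\mathrm{Var}\,W'_j\le4/r$.

Forcing $X_i=1$ changes $W_i$ by at most $1/r$ and $W'_j$ by at most $2/r$. Also, $\mathbb E(Y-\mathbb EY)_+\le\frac12\sqrt{\mathrm{Var}\,Y}$ for any $Y$. Thus $\Delta_{ij}=(W_i-1/e)_++(W'_j-1/e)_+$ satisfies

$$\mathbb E_i\Delta_{ij}\le\frac3{2\sqrt r}+\frac3r .\tag{8}$$

*5. Correlation of the remainders.* The variables $R_i$ and $U_j$ may be strongly negatively correlated. We charge this correlation to another feasible solution of (1). Define

$$\tilde z_i=\sum_ly_l\omega_{il}\,z_l .$$

The coefficients sum to at most one, so $\tilde z_i\in Z_1$. By symmetry of $\omega$, we also have $\sum_iy_i\tilde z_{ij}\le\sum_ly_lz_{lj}\le1$. Hence $(y,\tilde z,0)$ is feasible for (1).

Let $\tilde U_j$ be $U_j$ computed with $X_i=0$. Then $\tilde U_j\ge U_j\ge\tilde U_j-z_{ij}$. Since $\tilde U_j$ is independent of $(X_i,T_i)$, we get $\mathbb E_i\tilde U_j\ge1/e$.

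Apply (6) to $R_i$ and $\tilde U_j$, conditionally on $X_i=1$ and on $T_i$. By (7), the covariance has absolute value at most $\sum_{l\ne i}y_l\omega_{il}z_{lj}\le\tilde z_{ij}$. Averaging over $T_i$ and using (5),

$$\mathbb E_i[R_iU_j]\ge e^{-2}-z_{ij}-\tilde z_{ij}.\tag{9}$$

*6. Value of the second plan.* For $w>0$, we have $1/w\ge e-e^2(w-1/e)$. Since $R_iU_j\le1$, it follows that $\gamma'_{ij}\ge z'_{ij}(eR_iU_j-e^2\Delta_{ij})$. Equations (8) and (9), with $z'_{ij}\le1/r$, give

$$\mathbb E_i\gamma'_{ij}\ge\frac{z'_{ij}}e-e^2\Bigl(\frac3{2\sqrt r}+\frac3r\Bigr)z'_{ij}-\frac er\bigl(z_{ij}+\tilde z_{ij}\bigr).\tag{10}$$

Let $\Sigma$, $\Sigma'$ and $\tilde\Sigma$ be the values of $\sum_iy_i\langle S_i,\cdot\rangle$ at $z$, $z'$ and $\tilde z$. The triples $(y,z,0)$, $(y,\tilde z,0)$ and $(y,z',z')$ are all feasible. So $\Sigma,\tilde\Sigma\le1.6L$ and $\Sigma'\le L$. By (5) and (10),

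$$\mathbb E\langle S,\gamma+\gamma'\rangle\ge v-\Bigl(\frac{11.1}{\sqrt r}+\frac{31}r\Bigr)L .$$

*7. Cardinality.* The sum $\sum_{l\ne i}X_l$ has mean and variance at most $k$. Given $X_i=1$, step 5 therefore discards source $i$ with probability at most

$$\frac{1+\sqrt k/2}{k}\le\frac1{2\sqrt r}+\frac1r .$$

Row $i$ of $\gamma+\gamma'$ is always at most $z_i+ez'_i$ entrywise. The expected loss is thus at most this probability bound times $\Sigma+e\Sigma'\le4.4L$. Altogether the loss is at most $(14/\sqrt r+36/r)L$. ∎

### A.8 Proofs of Theorem 2 and Corollary 2

For any $k$-set $P$, take $y=\mathbf 1_P$ and take $z,z'$ from plans attaining $F(P)$ and $F_r(P)$. This shows that $L\ge(1-1/e)F(P)+F_r(P)/e$.

The first bound of the theorem is trivial for $r\le400$. For $r>400$, apply Lemma 4 with $\varepsilon=1/(4\sqrt r)$, followed by Lemma 5. The total loss is at most $(15/\sqrt r+36/r)L\le20L/\sqrt r$. Taking $P=P^*$ gives the stated ratio.

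For Corollary 2, put $r=\lceil400/\varepsilon^2\rceil$. If $k\ge r$, combine Theorem 2 with Lemma 1. Otherwise, evaluate all of the at most $m^r$ candidate sets exactly. ∎

### A.9 Proof of Proposition 1

*1.* For every fixed $\delta>0$, the reduction proving Theorem 5.3 of Feige (1998) shows that it is NP-hard to distinguish two cases for sets $A_1,\dots,A_m\subseteq[n]$:

- some $k$ of the sets, each of size $n/k$, partition $[n]$;
- every $k$ of the sets cover at most $(1-1/e+\delta)n$ elements.

Put $S_{ij}=\rho+(1-\rho)\mathbf 1\{j\in A_i\}$, so that $\alpha\ge\rho$. In the first case $\mathrm{OPT}=n$. In the second, $\mathrm{OPT}\le(1-(1-\rho)/e+\delta)n$.

Take $\delta=\varepsilon/2$. In the first case, the assumed algorithm exceeds the latter bound with probability at least $\varepsilon/2$. Since $F$ is computable in polynomial time, repetition distinguishes the cases.

*2.* Suppose the algorithm reads at most $mn/10$ entries in expectation on the all-zero matrix. Change one uniformly random entry to one. The run is unchanged until that entry is read, which happens with probability at most $1/10$. The unchanged run selects its row with probability $k/m\le1/4$. The expected ratio is therefore at most $0.35$.

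*3.* Take $k=n=2$ and the rows $(1+\delta,1)$, $(1,0)$ and $(\delta,\delta)$, for small $\delta>0$. UniPROT selects the first row and assigns it the first target. With that plan frozen, the other two rows have scores $0$ and $\delta$. It therefore obtains $1+2\delta$, whereas the first two rows have value $2$. Let $\delta\to0$.

*4.* Take $k$ common targets and $k$ private targets, so that $B=2$. There are $k$ useful sources, each with similarity one to every common target and to its own private target. There are also $k$ decoys, each with similarity $1+\delta$ to every common target, where $0<\delta<1/2$. All other entries are zero.

The useful sources form the optimum, with $\mathrm{OPT}=2k$ and $\rho_k=(k+1)/(2k)$. Exact greedy first selects $k/2$ decoys, each gaining $2+2\delta$. Every later step gains one. Its ratio is $3/4+\delta/2$. Let $\delta\to0$. ∎

## B Additional Related Works

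**Balanced assignment.** When $k$ divides $n$, the objective is also Monroe's committee rule with arbitrary utilities. Skowron et al. (2015) proved the greedy ratio $1-1/e$ in that setting, again by recomputing optimal assignments. Allowing overlapping bundles and giving each item to its highest bidder is the viewpoint of Fleischer et al. (2011).

**Poisson exchanges.** The clock of intensity $1/t$, and the use of a multilinear potential evaluated at $t$ times the current solution, come from Ganz Rozenman et al. (2026). They treat matroid constraints and assignment problems. Our problem requires choosing both the sources and their assignments. Evicting the weakest member enforces the budget while examining only one row per step, and the sparsity of the bids makes each step cost $O(n)$. Guessing part of an optimum to remove an error term is classical; see Filmus and Ward (2014). Here a single random guess is enough.

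**Ratios above $1-1/e$.** Sviridenko et al. (2017) obtain $1-c/e-\varepsilon$ for submodular functions of total curvature $c$. Curvature depends on the smallest relative marginal gain, whereas $\rho_k$ depends on average similarities. The instances in Proposition 1(4) have curvature one and $\rho_k\ge1/2$. Filmus et al. (2024) obtain $1-(1-k/m)^{m/k}$, which tends to $1-1/e$ as $k/m\to0$. The improvement in Theorem 2 does not depend on $k/m$. Barman et al. (2020) obtain a loss of order $r^{-1/2}$ for $r$-fold coverage. Theorem 2 exploits a similar concentration effect on the mass left by another plan, with capacities on both sides.

**Packing and rounding tools.** Lemma 4 follows the multiplicative-price method of Garg and Könemann (2007), with the round-robin schedule of Fleischer (2000). Step 2 of Algorithm 2 is a fractional form of the contention resolution scheme of Lee and Singla (2018). The two-plan relaxation (1) and the coupling of the remainders in Lemma 5 are, to our knowledge, new.
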